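# A Short Proof of the Soundness Bound for Globally Consistent Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm for an imperfect information game chooses its strategy one information state at a time, and it may remember earlier matches. It is globally consistent if all the answers it gives along any sequence of matches fit a single $\epsilon$-equilibrium strategy. Šustr et al. (2020) proved that over $k$ matches such an algorithm earns an expected average reward of at least $u^*-\epsilon-|\mathcal S_1|\Delta/k$ against every opponent. Here $u^*$ is the game value, $\mathcal S_1$ is the player's set of information states and $\Delta$ is the range of the utilities. Their proof uses an auxiliary lemma and a two-parameter induction. We prove the same bound in two paragraphs, directly from the definitions. Once utilities are shifted to be nonpositive, it suffices to count first visits and to compare a sum with one of its subsums. A refinement of this comparison also gives the optimal constant: $|\mathcal S_1|$ can be replaced by $d-H_d$, where $d$ is the number of states at which the player has a choice and $H_d$ is the $d$-th harmonic number.

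## 1 Introduction

Strong game-playing programs compute much of their strategy during play. This has long been true in chess, and it has been true in poker since DeepStack and Libratus (Moravčík et al. 2017; Brown and Sandholm 2018). Under imperfect information, such programs are delicate to analyze. Their decisions at different information states must be balanced against each other, and a program with memory need not follow any fixed strategy.

Šustr et al. (2020) addressed this by evaluating online algorithms in repeated play. They distinguished local, global and strong global consistency with equilibria. The first gives no guarantee in general, and the third amounts to following one fixed strategy. Their main quantitative result, Theorem 11, concerns the middle level. A globally consistent algorithm can be exploited, but its expected total shortfall from the equilibrium guarantee is at most $|\mathcal S_1|\Delta$, however long it plays.

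Their intuition is that the algorithm commits to an answer when it first visits a state, and that each commitment costs at most $\Delta$. The obstacle lies in the other matches. Conditioned on visiting only known states, a match can have expected utility far below the game value. The original proof controls this with a lemma on conditional utilities, followed by an induction on both the number of unvisited states and the number of remaining matches.

We first show that the obstacle disappears if the largest utility is normalized to zero. Leaving outcomes out of an expected utility can then only increase it. The outcomes that visit only known states therefore meet the equilibrium guarantee by themselves, and the remaining matches can simply be counted. This is the whole proof (Section 4.1). It needs no induction, auxiliary lemma or auxiliary game.

We then use the same comparison to find the best possible constant. This addition is not needed for the original bound, and its proofs are in the Appendix.

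## 2 Background

We consider a finite two-player zero-sum game with perfect recall. It may be given in extensive form or, as in Šustr et al. (2020), as a factored-observations stochastic game. Only the following notions are used.

The set of **terminal histories** is $\mathcal Z$. At $z\in\mathcal Z$, player 1 receives the **utility** $u(z)$ and player 2 receives $-u(z)$. We put $\Delta=\max_z u(z)-\min_z u(z)$.

An **information state** of a player lists that player's observations and actions so far. In particular, it determines the player's earlier information states in the same history, which we call its **predecessors**. The information states of player 1 form the set $\mathcal S_1$. We say that $z$ **visits** $s\in\mathcal S_1$ if player 1 acts at $s$ along $z$. Unless stated otherwise, a *state* is an element of $\mathcal S_1$.

A **strategy** assigns a distribution over legal actions to each information state where its player acts. We write $\sigma$ for strategies of player 1 and $\tau$ for those of player 2. The **reach probability** $\pi^{\sigma,\tau}(z)$ is the product of the probabilities of all actions and chance transitions along $z$. It thus depends on $\sigma$ only at the states that $z$ visits. The **expected utility** and the **game value** are

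$$u(\sigma,\tau)=\sum_{z\in\mathcal Z}\pi^{\sigma,\tau}(z)\,u(z),\qquad u^*=\max_\sigma\min_\tau u(\sigma,\tau).$$

**Definition 1.** For $\epsilon\ge0$, a strategy $\sigma$ is an **$\epsilon$-equilibrium strategy** if $u(\sigma,\tau)\ge u^*-\epsilon$ for every $\tau$.

This is the sense in which the original proof uses the term. It could also be read as "one half of an $\epsilon$-Nash profile". Under that reading the bound needs $2\epsilon$ in place of $\epsilon$, and our proof gives that version too (Appendix A).

## 3 Online Algorithm

### 3.1 Coordinated Guessing

We start with an example that shows why an error term is needed. Fix $d\ge2$. Player 2 secretly makes a guess in $\{1,\dots,d\}$. Chance then draws a public label uniformly from the same set. Player 1 sees the label and picks an action, again in $\{1,\dots,d\}$. The utility is $-1$ if the action equals the guess and $0$ otherwise.

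A uniform guess is right with probability $1/d$ against any strategy. Conversely, if player 1 maps labels to actions by a bijection, every guess is right with probability $1/d$. Hence $u^*=-1/d$, and every bijection is an equilibrium strategy.

In repeated play, let the algorithm `NextAction` assign action $j$ to the $j$-th distinct label it sees, and keep that assignment forever. Its answers always extend to a bijection, so they always fit an equilibrium. Yet it loses the first match with certainty to the guess $1$. For $d=2$ this is, up to rescaling utilities and swapping the players, the `PlayCache` algorithm for Coordinated Matching Pennies from Šustr et al. (2020).

### 3.2 Online Settings

A **match** is one play of the game, identified with its terminal history.

**Definition 2.** An **online algorithm** $\Omega$ has a memory with a given initial value. When queried at an information state, it returns a distribution over the legal actions and updates its memory. Both results are functions of the queried state and the current memory.

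For a sequence of matches $m$, let $\Omega^m(s)$ be the answer at $s$ in the match that follows $m$. This is well defined, because $m$ and the predecessors of $s$ determine all earlier queries. So $\Omega^m$ is an ordinary strategy. When $\Omega$ faces an opponent's algorithm $\Omega_2$, the match after $m$ has the law

$$\Pr(z\mid m)=\pi^{\Omega^m,\,\Omega_2^m}(z).\tag{1}$$

We write $\mathcal R_k=\frac1k\sum_{i=1}^k u(z_i)$ for the **average reward** of the first $k$ matches.

**Remark 3.** Following Šustr et al. (2020), internal randomness is modeled by a random initial memory. The bounds below then follow by conditioning on the initial memories of both players and averaging, with consistency required of each realization of $\Omega$.

## 4 Relating Global Consistency and Reward

### 4.1 Global Consistency

**Definition 4** (Šustr et al. 2020, Definition 9). A **witness** for a sequence of matches $(z_1,\dots,z_k)$ is an $\epsilon$-equilibrium strategy $\sigma$ such that

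$$\sigma(s)=\Omega^{(z_1,\dots,z_{j-1})}(s)\quad\text{whenever }z_j\text{ visits }s.$$

The algorithm $\Omega$ is **globally consistent with $\epsilon$-equilibria** if every finite sequence of matches has a witness.

Any $\epsilon$-equilibrium strategy is a witness for the empty sequence.

**Theorem 5** (Šustr et al. 2020, Theorem 11). *If $\Omega$ is globally consistent with $\epsilon$-equilibria, then for every $k\ge1$ and every opponent $\Omega_2$,*

$$\mathbb E[\mathcal R_k]\ \ge\ u^*-\epsilon-\frac{|\mathcal S_1|\,\Delta}{k}.$$

*Proof.* Adding a constant to all utilities affects neither the hypothesis nor the claim, so assume $-\Delta\le u\le0$. Call a match **new** if it visits a state that no earlier match visited, and **old** otherwise. At most $|\mathcal S_1|$ matches are new, so their total utility is always at least $-|\mathcal S_1|\Delta$.

Now condition on the first $i-1$ matches $m$. Let $\sigma$ be any witness for $m$, and let $\tau=\Omega_2^m$. The algorithm never gives two different answers at one state, since a sequence containing both visits would have no witness. Thus

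$$\Omega^m(s)=\sigma(s)\quad\text{for every state }s\text{ visited in }m.\tag{2}$$

By (1) and (2), each $z$ that would be old after $m$ has conditional probability $\pi^{\sigma,\tau}(z)$. As $u\le0$,

$$\mathbb E\big[u(z_i)\,\mathbf 1\{z_i\text{ old}\}\ \big|\ m\big]=\sum_{z\text{ old}}\pi^{\sigma,\tau}(z)\,u(z)\ \ge\ \sum_{z\in\mathcal Z}\pi^{\sigma,\tau}(z)\,u(z)\ \ge\ u^*-\epsilon.\tag{3}$$

Averaging over $m$ and summing over $i\le k$, the old matches contribute at least $k(u^*-\epsilon)$ in expectation. Add the new matches and divide by $k$. ∎

**Corollary 6.** *Under the same hypothesis, $\liminf_{k\to\infty}\inf_{\Omega_2}\mathbb E[\mathcal R_k]\ge u^*-\epsilon$.*

### 4.2 The Optimal Constant

The comparison (3) uses a witness for the past alone. A witness for the past together with one possible next match covers some of the new outcomes as well. Averaging over such witnesses improves the constant.

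A **decision state** is a state with at least two legal actions. Let $d\le|\mathcal S_1|$ be the number of decision states, and let $H_d=\sum_{r=1}^d 1/r$.

**Theorem 7.** *If $\Omega$ is globally consistent with $\epsilon$-equilibria, then for every $k\ge1$ and every opponent $\Omega_2$,*

$$\mathbb E[\mathcal R_k]\ \ge\ u^*-\epsilon-\frac{(d-H_d)\,\Delta}{k}.$$

Coordinated Guessing has $d$ decision states and $\Delta=1$, and `NextAction` is globally consistent with $\epsilon=0$. The next result therefore shows that $d-H_d$ cannot be lowered for any $d\ge2$.

**Theorem 8.** *In Coordinated Guessing, there is an opponent against which `NextAction` satisfies*

$$\lim_{k\to\infty}k\big(u^*-\mathbb E[\mathcal R_k]\big)=d-H_d.$$

## 5 Related literature

The online framework, global consistency and Theorem 5 are due to Šustr et al. (2020). Schmid (2021, Theorem 12) restates the bound and attributes it to that paper. We know of no earlier proof other than the one in their Appendix C.

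Two ideas in our proof come from that appendix: an answer is frozen once it is given, and a first visit should be charged $\Delta$. There, the ideas lead to a recurrence for the worst-case remaining reward. The recurrence is split according to how many states the next match fills, and it is bounded by the lemma and induction described in Section 1, with the cases of probability zero and one treated separately. The single line (3) replaces these steps.

Separating known from unknown states is also a standard method in reinforcement learning. It underlies the analyses of $E^3$ (Kearns and Singh 2002) and R-max (Brafman and Tennenholtz 2002), and their later treatments by Kakade (2003) and Strehl, Li, and Littman (2009). Those arguments compare the true process with a model built on the known states, and pay for the probability of leaving them. Inequality (3) is an elementary relative of that comparison. In effect it gives every new outcome the highest utility, as R-max does for unknown states. We use no result from these works.

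We have not seen Theorems 7 and 8 elsewhere.

## 6 Conclusion

We gave a direct proof of the reward bound for globally consistent algorithms. With nonpositive utilities, the expected contribution of the old outcomes in each match is a subsum of the expected utility of an $\epsilon$-equilibrium strategy, so it inherits that strategy's guarantee. At most $|\mathcal S_1|$ matches are new. Choosing witnesses one match ahead lowers the total shortfall to $(d-H_d)\Delta$, and Coordinated Guessing shows that this is the exact worst case.

## A Equilibrium Conventions

Suppose $(\sigma,\tau)$ is an $\epsilon$-Nash profile, meaning that neither player gains more than $\epsilon$ by deviating. Then for every $\tau'$,

$$u(\sigma,\tau')\ \ge\ u(\sigma,\tau)-\epsilon\ \ge\ \max_{\sigma'}u(\sigma',\tau)-2\epsilon\ \ge\ u^*-2\epsilon.$$

So if witnesses are only required to belong to $\epsilon$-Nash profiles, Theorems 5 and 7 apply with $2\epsilon$ in place of $\epsilon$. For $\epsilon=0$ the two conventions agree.

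**Example 9.** *Under the profile convention, the factor 2 is necessary.*

Let $\epsilon>0$, and let player 1 choose a row of the utility matrix

$$\begin{pmatrix}0&0\\-\epsilon&-2\epsilon\end{pmatrix}.$$

The value is $0$, and the bottom row with the left column is an $\epsilon$-Nash profile. Always playing the bottom row is thus globally consistent under this convention. Against the right column, its average reward is $u^*-2\epsilon$ for every $k$.

## B Proofs of Theorems

Informally, when $r$ decision states are unvisited, the new outcomes fall into $r$ classes. Any one class can be added to the old outcomes in (3). On average this saves a fraction $1/r$ of the charge for a new match.

In this appendix, a match is **new** if it visits a previously unvisited *decision* state, and **old** otherwise. The other states can be ignored, since all strategies agree there. Let $r_i$ be the number of decision states not visited before match $i$. Put $c_i=1-1/r_i$ if match $i$ is new, and $c_i=0$ otherwise. Every new match lowers the number of unvisited decision states, so new matches have distinct values $r_i\in\{1,\dots,d\}$. Hence, along every sequence of matches,

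$$\sum_{i=1}^k c_i\ \le\ \sum_{r=1}^d\Big(1-\frac1r\Big)=d-H_d.\tag{4}$$

**Theorem 7** (restated). *If $\Omega$ is globally consistent with $\epsilon$-equilibria, then $\mathbb E[\mathcal R_k]\ge u^*-\epsilon-(d-H_d)\Delta/k$ for every $k\ge1$ and every $\Omega_2$.*

*Proof.* Again assume $-\Delta\le u\le0$, condition on the first $i-1$ matches $m$, and let $\tau=\Omega_2^m$. By (4), it suffices to show that

$$\mathbb E[u(z_i)\mid m]\ \ge\ u^*-\epsilon-\Delta\,\mathbb E[c_i\mid m].\tag{5}$$

Let $U$ be the set of decision states not visited in $m$, and let $r=|U|$. If $r=0$, then $\Omega^m$ equals a witness for $m$ by (2), and (5) follows. Suppose $r\ge1$.

The last decision state of a new outcome $z$ lies in $U$. Otherwise an earlier match would have visited that state and all its predecessors, and $z$ would be old. Let $a$ be the sum of $\Pr(z\mid m)\,u(z)$ over the old outcomes. For $s\in U$, let $b_s$ be the same sum over the outcomes whose last decision state is $s$. With $b=\sum_{s\in U}b_s$, we have

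$$\mathbb E[u(z_i)\mid m]=a+b,\qquad b\ge-\Delta\Pr(z_i\text{ new}\mid m).$$

Fix $s\in U$, append to $m$ any match that visits $s$, and take a witness $\sigma$ for the longer sequence. By Definition 4, $\sigma$ agrees with $\Omega^m$ at $s$ and its predecessors. It is also a witness for $m$, so by (2) it agrees with $\Omega^m$ at every state visited in $m$. Therefore $a+b_s$ is a subsum of $\sum_z\pi^{\sigma,\tau}(z)\,u(z)$. All terms are nonpositive, so $a+b_s\ge u^*-\epsilon$.

Averaging over $s\in U$ gives $a+b/r\ge u^*-\epsilon$. Consequently,

$$a+b\ \ge\ u^*-\epsilon+\Big(1-\frac1r\Big)b\ \ge\ u^*-\epsilon-\Delta\Big(1-\frac1r\Big)\Pr(z_i\text{ new}\mid m),$$

which is (5). ∎

**Theorem 8** (restated). *In Coordinated Guessing, there is an opponent against which `NextAction` satisfies $k(u^*-\mathbb E[\mathcal R_k])\to d-H_d$.*

*Proof.* Labels are public, so the opponent knows the number $r=r_i$ of labels not drawn in the first $i-1$ matches $m$.

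If $r\ge1$, the opponent guesses $d-r+1$, the next action that `NextAction` will assign. This guess is right exactly when the match is new, which has probability $r/d$. Thus

$$u^*-\mathbb E[u(z_i)\mid m]=\frac{r-1}{d}=\Big(1-\frac1r\Big)\frac rd=\mathbb E[c_i\mid m].$$

If $r=0$, the opponent guesses $1$. The algorithm now plays a bijection, so both $u^*-\mathbb E[u(z_i)\mid m]$ and $\mathbb E[c_i\mid m]$ are zero.

Summing over $i$ gives $k(u^*-\mathbb E[\mathcal R_k])=\mathbb E\sum_{i\le k}c_i$. Almost surely every label is eventually drawn, and each new match lowers $r$ by exactly one. So $\sum_{i\le k}c_i$ increases to $d-H_d$ almost surely, and monotone convergence gives the claim. ∎
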